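# EXACT MULTIVARIATE PORTMANTEAU TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Because the parameters are unknown, portmanteau checks for vector autoregressive moving average (VARMA) models are justified only asymptotically, even in Monte-Carlo form. This paper determines when the effect of the parameters can be removed completely. For normal innovations and any model orders, a randomized p-value is constructed that is exactly uniform for every series length and every parameter value, including unit roots, explosive roots and common factors. At stationary, invertible and identifiable models it equals the usual Monte-Carlo p-value with probability tending to one, and the test is consistent. When the innovation distribution is unknown, the same is achieved for pure moving averages. It is proved impossible once there is an autoregressive part: an exact test then has power equal to its size against every stationary alternative with a density.

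## 1 Introduction

A $k$-dimensional series follows a VARMA$(p,q)$ model if
$$\Phi(B)Z_t=\Theta(B)a_t,\qquad t=1,\dots,n, \tag{1}$$
where $\Phi(z)=\mathbb I-\Phi_1z-\dots-\Phi_pz^p$, $\Theta(z)=\mathbb I-\Theta_1z-\dots-\Theta_qz^q$ and $BZ_t=Z_{t-1}$. Let $\theta$ collect the coefficients and the innovation covariance matrix $\Gamma_0$.

The hypothesis $\mathcal H_0$ states that (1) holds with $a_1,a_2,\dots$ independent and identically distributed (IID) and independent of the starting values. The coefficients and starting values are unrestricted. The hypothesis $\mathcal H_0^G$ adds that the innovations are normal with mean zero.

A Monte-Carlo p-value from $N$ simulations takes the values $j/(N+1)$, $j=1,\dots,N+1$. We fix $N$ and call any randomized statistic with these values a p-value. It is *exact* for a hypothesis if it is uniform under every member of that hypothesis, so that the resulting tests are similar.

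Mahdi and McLeod (2012) recommended a Monte-Carlo portmanteau test and found by simulation that the unknown parameters had little effect on its size. The question studied here is whether an exact p-value exists that loses nothing asymptotically relative to theirs. The answer is as follows.

| | Normal innovations | Unknown innovation distribution |
|---|---|---|
| $p=0$ | Yes (Theorem 1) | Yes (Theorem 2) |
| $p\ge1$ | Yes (Theorem 1) | No: every exact test is powerless (Theorem 3) |

Earlier work is reviewed in Sections 1.1 and 1.2. The new test is constructed in Section 2, unknown innovation distributions are treated in Section 3, and Section 4 gives illustrations.

### 1.1 Multivariate portmanteau tests

A *symbol* is a Laurent series $A=\sum_jA_jz^j$ with real matrix coefficients. It is *on* $[i,j]$ if only those powers occur. With $|\cdot|$ the Frobenius norm, write
$$A^*(z)=A(1/z)',\qquad \|A\|=\sum_j(1+|j|)|A_j|,\qquad \langle A\rangle=\operatorname{tr}A_0 .$$
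Let $[A]_{>j}$ be the part with powers above $j$. Orthogonality refers to the inner product $\langle A^*\tilde A\rangle$. The *spectrum* of a stationary series is $f=\sum\gamma_jz^j$, where $\gamma_j=EZ_{t+j}Z_t'$. For (1) it is $f_\theta=\Psi\Gamma_0\Psi^*$, with $\Psi=\Phi^{-1}\Theta$.

Call $\theta$ *regular* if $\det\Phi(z)\det\Theta(z)\ne0$ for $|z|\le1$, $\Gamma_0>0$, and no other pair of orders $(p,q)$ has the same $\Psi$. A *regular series* is the stationary solution at a regular $\theta$, with IID innovations having mean zero and finite fourth moments.

Fix $m>p+q$. Let $\hat r$ hold the $k^2m$ entries of the standardized residual autocorrelation matrices $\hat R_1,\dots,\hat R_m$ of Hosking (1980). Let $L$ be the Cholesky factor with $LL'=\Gamma_0^{-1}$, put $\varepsilon_t=L'a_t$, and define the score space
$$\mathcal S=\{L'\Theta^{-1}(\beta\Psi+\tilde\beta)\Gamma_0L:\ \beta\text{ on }[1,p],\ \tilde\beta\text{ on }[1,q]\}.$$
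At a regular $\theta$ it has dimension $k^2(p+q)$. If $\hat r_l$ is entry $(i,j)$ of $\hat R_h$, let $G_l$ be the component of $z^hE_{ij}$ orthogonal to $\mathcal S$, where $E_{ij}$ is the matrix unit.

For a regular series fitted by Gaussian maximum likelihood, it is known that
$$\hat\theta-\theta=O_p(n^{-1/2}),\qquad \sqrt n\,\hat r_l=n^{-1/2}\sum_{t=1}^n\varepsilon_t'G_l(B)\varepsilon_t+o_p(1) \tag{2}$$
(Dunsmuir and Hannan, 1976; Hosking, 1980; Li and McLeod, 1981). Nothing else about the estimator is used. The summands are martingale differences with covariance matrix $\Omega=(\langle G_l^*G_{l'}\rangle)$, which is nonzero because $m>p+q$.

A *portmanteau statistic* is any $T$ satisfying $T=n\hat r'M\hat r+o_p(1)$ for regular series, with $M$ a fixed positive definite matrix. The statistics of Box and Pierce (1970), Ljung and Box (1978) and Hosking (1980) have $M=\mathbb I$. The determinant statistic $\mathfrak D_m$ of Mahdi and McLeod (2012), which extends that of Peña and Rodríguez (2002), has weight $m+1-h$ at lag $h$.

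The Monte-Carlo test simulates $N$ stationary normal series from the fitted model, refits each, and reports
$$\hat{\mathsf p}=(1+\#\{i:T^{(i)}\ge T\})/(N+1).$$

Call a mean zero stationary series *short-memory* if its autocovariances and fourth cumulants exist and are absolutely summable. Regular series are short-memory. Let $\mathbb H_f=(\gamma_{q-p+1+i+j})_{i,j\ge0}$. Besides exactness, two properties will be required of a p-value $\mathsf p^*$.

**(A) Agreement.** For every regular series, the total variation distance between the conditional distributions of $\mathsf p^*$ and $\hat{\mathsf p}$, given the data, tends to zero in probability. The two can therefore be drawn so that $\Pr(\mathsf p^*=\hat{\mathsf p})\to1$.

**(C) Consistency.** For every short-memory series with $\operatorname{rank}\mathbb H_f>kp$, we have $\Pr\{\mathsf p^*=1/(N+1)\}\to1$.

Remark 2 shows that the rank condition is needed.

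### 1.2 Exact tests with nuisance parameters

Monte-Carlo tests are exact for pivotal statistics (Barnard, 1963). With estimated parameters they are asymptotically valid, and maximizing the p-value over the parameters gives a valid but generally conservative test (Dufour, 2006). Kiviet and Dufour (1997) give finite-sample tests in dynamic regressions. Dufour and Torrès (2000) obtain exact inference for normal autoregressions from two-sided regressions on a split sample, using the Markov property.

Conditioning on a sufficient statistic is of little help when $q\ge1$, as Section 4.1 illustrates. Conditioning on an approximately sufficient statistic controls the size approximately (Barber and Janson, 2022).

The closest precedent for Theorem 1 is the method of Wijsman (1958), developed by Linnik (1968). It produces similar tests in an exponential family with polynomial constraints by applying a differential operator to a compactly supported function. Here there is no sufficient statistic of fixed dimension, so the operators act on the observations themselves, and they must also reproduce a prescribed test.

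The construction also borrows the equation and leave-one-out argument of Stein (1972), the solution formula of Barbour (1990), and the orthogonality principle of Neyman (1959). Its use of a determinant to remove bias is reminiscent of Dereziński and Warmuth (2017).

## 2 New Exact Portmanteau Test

Put $\bar h=1/(N+1)$. The plan is to find statistics $U_1,\dots,U_{N+1}$ that sum to zero and have mean zero throughout $\mathcal H_0^G$. After a slight rescaling, the value $j/(N+1)$ is reported with probability $\bar h+U_j$.

### 2.1 Unbiased estimators of zero

Put
$$w=2kp,\quad P=p+w,\quad Q=q+w,\quad \nu=k(2w+1),\quad r=k(2Q+1)+2kp .$$
Let $\mathcal E$ be the Euclidean space of pairs $(c,d)$ of $1\times k$ symbols, with $c$ on $[-Q,Q]$ and $d$ on $[-P,P]$. Its dimension is $r+\nu$. For any $\theta$, regular or not, let $\Sigma=\Theta\Gamma_0\Theta^*$ and
$$\mathcal N_\theta=\{(c,e\Phi)\in\mathcal E:\ e\text{ on }[-P,w],\ c\Phi^*=e\Sigma\}.$$
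The linear map
$$(c,e)\mapsto e\Sigma-c\Phi^* \tag{3}$$
takes values in the symbols on $[-P-q,Q]$. Its domain has $\nu$ more dimensions than this space, and $e\mapsto e\Phi$ is injective. Hence $\dim\mathcal N_\theta\ge\nu$.

A *block* is an interval $J\subset\{1,\dots,n\}$, with data $x=(Z_t)_{t\in J}$. Let $J^\circ$ consist of those $t$ with $[t-P-Q,t+P+Q]\subset J$. An *instrument* is a $k\times1$ symbol $v$ of finite norm, and we put $\zeta_t=\sum_{s\in J}v_{s-t}'Z_s$. For a smooth function $g(x)$, define a linear functional on $\mathcal E$ by
$$\mathcal A_J(v,g)(c,d)=\sum_{t\in J^\circ}\Big\{\zeta_t\,g\,d(B)Z_t-\sum_jc_j\nabla_{t-j}(\zeta_tg)\Big\}, \tag{4}$$
where $\nabla_s$ is the gradient in $Z_s$.

**Lemma 1.** *Let $J_0,\dots,J_r$ and a further "pilot" block be disjoint. Let $V_i$ be a finite sum of functionals $\mathcal A_{J_i}(v,g)$ with $g$ compactly supported, and let $b_0,\dots,b_r\in\mathcal E$. All these choices may depend on the pilot data. Then, throughout $\mathcal H_0^G$,*
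$$E\big[\det\{V_i(b_j)\}_{i,j=0}^r\mid\text{pilot}\big]=0 .$$

*Proof.* Condition on the starting values, so that the series is normal. Take $(c,d)=(c,e\Phi)\in\mathcal N_\theta$ and $t\in J_i^\circ$. The variable $W=d(B)Z_t=e(B)\Theta(B)a_t$ involves only innovations $a_s$ with $s\ge t-Q\ge1$, so it has mean zero.

Put $\tilde c_j=\operatorname{Cov}(W,Z_{t-j})$. If $t-j\le0$, both $\tilde c_j$ and $c_j$ vanish. If $1\le t-j\le n$, taking the covariance of $W$ with eqn. (1) gives
$$\tilde c_j-\sum_h\tilde c_{j+h}\Phi_h'=(e\Sigma)_j=c_j-\sum_hc_{j+h}\Phi_h' .$$
By induction $\tilde c_j=c_j$.

Thus $W$ is uncorrelated with the data outside $J_i$. Conditioning on those data changes neither its mean nor its covariances with the data inside. Gaussian integration by parts in (4) now gives
$$E[V_i(u)\mid\text{data outside }J_i]=0,\qquad u\in\mathcal N_\theta. \tag{5}$$

Fix the pilot data, so that the $V_i$ are bounded. If the $b_j$ are linearly dependent, the determinant is zero. Otherwise their span has dimension $r+1$ and contains a nonzero $u\in\mathcal N_\theta$. A change of basis multiplies the determinant by a constant, so we may take $b_0=u$. Expand along this column. Each term is $V_i(u)$ times a function of the other blocks, and has mean zero by (5). ∎

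### 2.2 Choice of instruments

For a spectrum $f$, define $\rho_f(c,d)=df-c$ on $\mathcal E$.

**Lemma 2.** *Suppose $\gamma_j\to0$, and let $\kappa=\operatorname{rank}\mathbb H_f$. Then $\operatorname{rank}\rho_f>r$ if $\kappa>kp$, and $\operatorname{rank}\rho_f=r$ if $\kappa=kp$. The regular parameters form an open set. On it $\kappa=kp$, $\ker\rho_f=\mathcal N_\theta$, and the map (3) is onto.*

*Proof.* Let $\mathcal D_\pm$ be the space of $d$ on $[-P,P]$ with $(df)_j=0$ for $\pm j>Q$. Then
$$\operatorname{rank}\rho_f=k(2Q+1)+\operatorname{codim}(\mathcal D_+\cap\mathcal D_-).$$
The codimensions of $\mathcal D_+$ and $\mathcal D_-$ are the ranks of the first $2P+1$ block rows of $\mathbb H_f$ and of $\mathbb H_f'$. Each block row is the left shift of the previous one, so the rank of the first $i$ block rows increases strictly until it reaches $\kappa$. If $\kappa>2kp$, then $\operatorname{codim}\mathcal D_+>2kp$, as required.

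If $\kappa\le2kp$, then $\kappa\le P$ and both codimensions equal $\kappa$. Let $g$ be the characteristic polynomial of the left shift on the row space. Its zeros lie in the open unit disc because $\gamma_j\to0$. So $g$ is coprime to $g^\#(z)=z^\kappa g(1/z)$.

By the Cayley–Hamilton theorem, $z^P\mathcal D_-$ contains $gu$ and $z^P\mathcal D_+$ contains $g^\#u$, for every row polynomial $u$ of degree at most $2P-\kappa$. By Bézout's identity these span all row polynomials of degree at most $2P$. Hence $\operatorname{codim}(\mathcal D_+\cap\mathcal D_-)=2\kappa$, which proves the first assertion.

For a stationary invertible model with $\Gamma_0>0$, the Yule–Walker equations show that the first $p$ block rows span the row space. These rows are dependent exactly when $[\beta f]_{>q}=0$ for some nonzero $\beta$ on $[1,p]$. This is equivalent to $[\beta\Psi]_{>q}=0$, that is, to $(\Phi+\beta,\Theta+\beta\Psi)$ being another pair of orders $(p,q)$ with the same $\Psi$. So regularity is equivalent to $\kappa=kp$, an open condition.

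Finally, $\mathcal N_\theta\subset\ker\rho_f$, and the latter has dimension $\nu$. The two spaces are therefore equal, and (3) is onto. ∎

At a regular $\theta$, put $\Lambda=L'\Theta^{-1}\Phi$ and $H_l=\frac12\Lambda^*(G_l+G_l^*)\Lambda$. These symbols are smooth in $\theta$ in the norm $\|\cdot\|$. Since $\Lambda f\Lambda^*=\mathbb I$ and $G_l$ has only positive powers,
$$2\langle H_lfH_{l'}f\rangle=\Omega_{ll'}. \tag{6}$$

**Lemma 3.** *Let $\theta$ be regular, let $\mathcal R$ be the range of $\rho_f$, and let $u_i=(c_i,d_i)$, $i=1,\dots,\nu$, be an orthonormal basis of $\mathcal N_\theta$. Then*
$$\langle H_lf_{\theta'}\rangle=O(|\theta'-\theta|^2), \tag{7}$$
*and there are instruments $v_{li}$ such that*
$$\sum_iv_{li}d_i=H_l,\qquad\langle\rho\,v_{li}\rangle=0\quad\text{for all }\rho\in\mathcal R. \tag{8}$$
*The constant in (7) and the norms $\|v_{li}\|$ are locally bounded in $\theta$. If $p=0$, then $H_l$ has no powers in $[-q,q]$.*

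*Proof.* Let $\mathcal T$ be the space of $k\times k$ symbols $F$ of finite norm with $d_iF\in\mathcal R$ for all $i$. Put $K=\Phi^{-1}\Sigma=f\Phi^*$, which has no powers below $-q$. We first show that $F\in\mathcal T$ if and only if $\Xi=\Phi F\Phi^*$ has the form
$$\Xi=\Xi^\circ+\beta_1K+K^*\beta_2^*,\qquad \Xi^\circ\text{ on }[-q,q],\quad\beta_1,\beta_2\text{ on }[1,p]. \tag{9}$$

Call $e$ on $[-P,w]$ *admissible* if it occurs in $\mathcal N_\theta$, that is, if $c=eK^*$ has no powers below $-Q$. Then $F\in\mathcal T$ means that, for each admissible $e$,
$$e\Xi=\dot dK-\dot c\,\Phi^*\quad\text{for some }(\dot c,\dot d)\in\mathcal E. \tag{10}$$
Given (9), we have $e\Xi=e\beta_1K+(e\Xi^\circ+c\beta_2^*)$. The bracket is in the range of (3), and $\Sigma=\Phi K$, so (10) follows.

Conversely, assume (10). Let $g=\det\Phi^*$. The rows of $z^wg\mathbb I$ are admissible.

*Powers above $q$.* Let $\mathcal V=\{[\beta K]_{>q}:\beta\text{ on }[1,p]\}$. Since $[\Phi K]_{>q}=0$, this space is invariant under $A\mapsto[z^{-1}A]_{>q}$. It therefore contains $[\beta K]_{>q}$ for every Laurent polynomial $\beta$ with no powers above $p$. By (10), $[g\Xi]_{>q}\in\mathcal V$. As $1/g$ has only nonpositive powers, $[\Xi]_{>q}\in\mathcal V$. This gives $\beta_1$.

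*Powers below $-q$.* By (10), $e\Xi$ has no powers below $-P-q$ when $e$ is admissible. Because $eK^*\Phi^*=e\Sigma$, admissibility is equivalent to the $p$ conditions $(eK^*)_{-Q-i}=0$, $i=1,\dots,p$. The linear map $e\mapsto(e\Xi)_{-P-q-1}$ is thus a combination of these $p$ maps. In other words, for some $\beta_2$ on $[1,p]$, the symbol $X=\Xi-K^*\beta_2^*$ satisfies $(eX)_{-P-q-1}=0$ for all $e$ on $[-P,w]$.

Hence $X_j=0$ for $-q-1-P-w\le j\le-q-1$. Also $gX$ has no powers below $-P-q-w$. This is a recursion of order at most $kp$, and it forces $X_j=0$ for all $j<-q$. So (9) holds.

The representation (9) is unique, since $[\beta K]_{>q}=0$ implies $[\beta f]_{>q}=0$ and hence $\beta=0$. Therefore $\dim\mathcal T=k^2(2p+2q+1)$ at every regular $\theta$.

Next we show that $\langle H_lF\rangle=0$ on $\mathcal T$. By (9),
$$\Lambda F\Lambda^*=L'\Theta^{-1}(\beta_1\Psi\Gamma_0+X_1)L,$$
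where $X_1$ has no powers above $q$. The symbol $\Theta[\Theta^{-1}X_1]_{>0}=X_1-\Theta[\Theta^{-1}X_1]_{\le0}$ is on $[1,q]$. So $[\Lambda F\Lambda^*]_{>0}\in\mathcal S$. The same holds for $F^*$, and $G_l\perp\mathcal S$, which gives $\langle H_lF\rangle=0$.

By (9), $\mathcal T$ contains $f_\theta$ and its first derivatives in $\theta$. This proves (7). When $p=0$, it contains every symbol on $[-q,q]$, which proves the last assertion.

Let $D$ have rows $d_i$. The rows of $z^wg\Phi$ lie in their span, so $D$ has full column rank on the unit circle. Put $D^+=(D^*D)^{-1}D^*$ and $\Pi=\mathbb I-DD^+$. Let $\mathcal R^\nu$ be the space of $\nu\times k$ symbols with rows in $\mathcal R$. The kernel of $\Pi$ on $\mathcal R^\nu$ is $D\mathcal T$, and $A\mapsto\langle H_lD^+A\rangle$ vanishes there. So there is a unique $Y_l\in\Pi\mathcal R^\nu$ with
$$\langle H_lD^+A\rangle=\langle Y_l^*A\rangle,\qquad A\in\mathcal R^\nu .$$
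Since $Y_l^*D=0$, the columns of $H_lD^+-Y_l^*$ satisfy (8).

All these symbols are rational without poles on the circle, and all the spaces have constant dimension. The solution is therefore continuous in $\theta$ and in the basis. Orthonormal bases form a compact set, so the norms are locally bounded. ∎

### 2.3 Cutoffs and smoothed rank probabilities

Let $\hat f_J$ have coefficients $\hat\gamma_j=|J|^{-1}\sum_{t,t+j\in J}Z_{t+j}Z_t'$, and put
$$\operatorname{dist}(f,\tilde f)^2=\sum_j(1+|j|)^{-2}|\gamma_j-\tilde\gamma_j|^2 .$$
Then $|\langle A(f-\tilde f)\rangle|\le\|A\|\operatorname{dist}(f,\tilde f)$.

Let $\delta=n^{-1/3}$. Fix a smooth $\omega$ with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. For a reference spectrum $\tilde f$, define
$$\Delta_J^2=\operatorname{dist}(\hat f_J,\tilde f)^2+|J|^{-2}\sum_{t\in J}|Z_t|^4,\qquad\chi_J=\omega(\Delta_J^2/\delta^2).$$
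The cutoff $\chi_J$ is smooth and compactly supported in $x$.

Say that a block matrix $\mathbf A=(\mathbf A_{st})_{s,t\in J}$ *has symbol* $A$ if $\|A\|+\sum_{s,t}|\mathbf A_{st}-A_{s-t}|\le C$, with $C$ independent of $J$. Then $\mathbf A'$ has symbol $A^*$. A product of such matrices has the product symbol, because at most $|j|$ pairs $s\in J$, $t\notin J$ have $s-t=j$.

**Lemma 4.** *If $\mathbf A$ has symbol $A$, then on the support of $\chi_J$,*
$$x'\mathbf Ax/|J|=\langle A\tilde f\rangle+O(\delta),\qquad x'\mathbf A\nabla\chi_J=O(1/\delta).$$
*The constants depend only on $k$, $C$ and a bound for $|\tilde\gamma_0|$.*

*Proof.* We have
$$\big|x'\mathbf Ax-|J|\langle A\hat f_J\rangle\big|\le C\max_{t\in J}|Z_t|^2\le C|J|\Delta_J, \tag{11}$$
and $\Delta_J\le2\delta$ on the support. This gives the first bound.

The row and column sums of $\mathbf A$ are bounded, so $\mathbf A'$ is bounded on $\ell^2$ and $\ell^4$. Also $|x|^2/|J|=\operatorname{tr}\hat\gamma_0=O(1)$. In the direction $\mathbf A'x$, each $\hat\gamma_j$ therefore has derivative $O(1)$, uniformly in $j$. The fourth-power term has derivative $O(\Delta_J^2)$ by Hölder's inequality. So $\Delta_J^2$ has derivative $O(\delta)$, which gives the second bound. ∎

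The product rule turns (4) into
$$\mathcal A_J(v,g)(c,d)=g\,\{x'\mathbf A_{vd}x-|J^\circ|\langle cv\rangle\}-x'\mathbf A_{vc}\nabla g. \tag{12}$$
Here $(\mathbf A_{vd})_{ss'}=\sum_{t\in J^\circ}v_{s-t}d_{t-s'}$ has symbol $vd$, and $\mathbf A_{vc}$ is defined likewise. If $|J|$ is at least of order $n^{3/4}$, Lemma 4 gives, for all $x$ and all unit vectors $b\in\mathcal E$,
$$|J|^{-1}\mathcal A_J(v,\chi_J)(b)=\chi_J\,\langle\rho_{\tilde f}(b)v\rangle+O(\delta). \tag{13}$$

Now let $\eta=1/\log n$ and $|y|_M^2=y'My$. Let $Y$ and $Y^\circ$ be independent centred normal vectors with covariances $\Omega$ and $\mathbb I$. Let $\bar F$ be the survival function of $|Y+\eta Y^\circ|_M^2$. For $j=1,\dots,N+1$, put
$$\mathsf B_j(s)=\binom N{j-1}s^{j-1}(1-s)^{N+1-j},\qquad h_j(y)=E\,\mathsf B_j\{\bar F(|y+\eta Y^\circ|_M^2)\}.$$
Then $h_j\ge0$, $\sum_jh_j=1$ and $Eh_j(Y)=\int_0^1\mathsf B_j=\bar h$. Define
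$$\psi_j(y)=\int_0^1E\,\nabla h_j\big(sy+\sqrt{1-s^2}\,Y\big)\,ds .$$
Differentiating $Eh_j(sy+\sqrt{1-s^2}\,Y)$ in $s$ gives Stein's equation,
$$y'\psi_j(y)-\operatorname{tr}\{\Omega\nabla\psi_j(y)\}=h_j(y)-\bar h. \tag{14}$$
Also $\sum_j\psi_j=0$. Since $h_j$ is a Gaussian smoothing of a bounded function, $\psi_j$, $\nabla\psi_j$ and $\nabla^2\psi_j$ are uniformly $O(\log n)$, $O(\log^2n)$ and $O(\log^3n)$.

### 2.4 Exact significance test

All choices below are made measurably.

**Step 1:** Put $n_1=\lfloor n^{3/4}/(r+1)\rfloor$. If $n_1=0$, put $U_j=0$ and go to Step 4. Otherwise cut the series into a pilot block and blocks $J_1,\dots,J_r$, each of length $n_1$, followed by a main block $J_0$ holding the remaining $n_0$ observations.

Let $\mathsf s(f)$ be the $(r+1)$th largest singular value of $\rho_f$, with squared norm $\sum_j4^{-|j|}|\rho_j|^2$ on its range. If $\mathsf s(\hat f_{\rm pilot})>\delta$, go to Step 3.

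**Step 2:** Fit the model to the pilot block, obtaining $\tilde\theta$. If $\tilde\theta$ is not regular, put $U_j=0$ and go to Step 4. Otherwise take $\tilde f=f_{\tilde\theta}$, and compute $u_i$, $v_{li}$, $\Omega$ and $\psi_j=(\psi_{jl})$ at $\tilde\theta$.

Let $b_1,\dots,b_r$ be an orthonormal basis of $\mathcal N_{\tilde\theta}^\perp$. Define $v_s$ by $v_s^*\in\mathcal R$ and $\langle\rho_{\tilde f}(b_{s'})v_s\rangle=1\{s=s'\}$. Put
$$V_s=n_1^{-1}\mathcal A_{J_s}(v_s,\chi_{J_s}),\qquad S_l=n_0^{-1/2}\sum_{i=1}^\nu\mathcal A_{J_0}(v_{li},1)(u_i),$$
$$V^{ij}=n_0^{-1/2}\sum_l\mathcal A_{J_0}\big(v_{li},\,\chi_{J_0}\psi_{jl}(S)\big),$$
$$U_j=\sum_{i=1}^\nu\det\begin{pmatrix}V^{ij}(u_i)&V^{ij}(b_1)&\cdots&V^{ij}(b_r)\\V_1(u_i)&V_1(b_1)&\cdots&V_1(b_r)\\\vdots&\vdots&&\vdots\\V_r(u_i)&V_r(b_1)&\cdots&V_r(b_r)\end{pmatrix}. \tag{15}$$
Go to Step 4.

**Step 3:** Take $\tilde f=\hat f_{\rm pilot}$. Let $b_0,\dots,b_r$ be the leading right singular vectors of $\rho_{\tilde f}$, with singular values $\sigma_0,\dots,\sigma_r$. Define $(v_s)_{-j}=4^{-|j|}\sigma_s^{-2}\rho_{\tilde f}(b_s)_j'$ and $V_s=|J_s|^{-1}\mathcal A_{J_s}(v_s,\chi_{J_s})$. Put
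$$U_j=(1\{j=1\}-\bar h)\det\{V_s(b_{s'})\}_{s,s'=0}^r .$$

**Step 4:** Let $\lambda=\max\{1,\sup(-U_j/\bar h)\}$, where the supremum is over $j$ and all values of the data outside the pilot block. Report $\mathsf p^*=j/(N+1)$ with probability
$$\pi_j=\bar h+U_j/\lambda .$$

**Theorem 1.** *For all $k$, $p$, $q$ and $n$, and every portmanteau statistic, $\mathsf p^*$ is exact for $\mathcal H_0^G$. It has properties (A) and (C).*

*Proof. Exactness.* Given the pilot data, the $U_j$ are bounded and $\lambda$ is constant. The $\pi_j$ are nonnegative, and they sum to one because $\sum_jU_j=0$. Lemma 1 gives $E(\pi_j\mid\text{pilot})=\bar h$.

*Deterministic bounds.* The following bounds hold for all values of the data outside the pilot block. Their constants depend on the pilot only through bounds for $|\tilde\gamma_0|$ and the norms of the instruments. Write $\chi=\prod_{s=0}^r\chi_{J_s}$.

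In Step 3, eqn. (13) gives $V_s(b_{s'})=\chi_{J_s}1\{s=s'\}+O(\delta)$. Hence
$$U_j=\chi\,(1\{j=1\}-\bar h)+O(\delta). \tag{16}$$

In Step 2, eqn. (13) gives the same formula for $V_s(b_{s'})$, and also $V_s(u_i)=O(\delta)$. Since $c_i=d_i\tilde f$, eqn. (8) gives $\sum_iv_{li}c_i=H_l\tilde f$. Moreover $\langle H_l\tilde f\rangle=0$ by (7). So, by (12),
$$S_l=n_0^{-1/2}x'\mathbf H_lx,\qquad\text{where $\mathbf H_l$ has symbol $H_l$.} \tag{17}$$

For a unit vector $b=(c,d)$, eqn. (12) splits $V^{ij}(b)$ into three parts, which Lemma 4 bounds as follows.

- The part with no derivative is $O(n^{1/2}\delta\log n)$, because $\langle\rho_{\tilde f}(b)v_{li}\rangle=0$.
- The part in which $\psi_j(S)$ is differentiated is
$$-\chi_{J_0}\sum_{l,l'}\partial_{l'}\psi_{jl}(S)\;n_0^{-1}x'\mathbf A_{v_{li}c}(\mathbf H_{l'}+\mathbf H_{l'}')x=O(\log^2n).$$
- The part in which $\chi_{J_0}$ is differentiated is $O(n^{-1/2}\delta^{-1}\log n)$.

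Thus $V^{ij}(b)=O(n^{1/6}\log^2n)$.

Now take $b=u_i$ and sum over $i$. The first parts add up to exactly $\chi_{J_0}S'\psi_j(S)$. In the second parts the summed matrix has symbol $2H_l\tilde fH_{l'}$, so its normalized quadratic form is $\Omega_{ll'}+O(\delta)$ by (6). By (14),
$$\sum_iV^{ij}(u_i)=\chi_{J_0}\{h_j(S)-\bar h\}+O(n^{-1/6}\log^2n).$$

Expand (15) along the first column. The cofactor of $V^{ij}(u_i)$ does not depend on $i$, and it equals $\prod_{s\ge1}\chi_{J_s}+O(\delta)$. Every other term is $O(\delta\,n^{1/6}\log^2n)$. Therefore
$$U_j=\chi\{h_j(S)-\bar h\}+O(n^{-1/6}\log^2n). \tag{18}$$

The main terms in (16) and (18) are at least $-\bar h$. So $\lambda\to1$ in probability whenever the constants are $O_p(1)$.

*Consistency.* For a short-memory series, the entries of $\hat\gamma_j$ have variance $O(1/|J|)$ uniformly in $j$, and the bias is at most $|j||\gamma_j|/|J|$. Hence
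$$\operatorname{dist}(\hat f_J,f)^2+|J|^{-2}\sum_{t\in J}|Z_t|^4=O_p(1/|J|). \tag{19}$$
The function $\mathsf s$ is Lipschitz for this distance, so $\mathsf s(\hat f_{\rm pilot})=\mathsf s(f)+O_p(n^{-3/8})$.

If $\operatorname{rank}\mathbb H_f>kp$, then $\mathsf s(f)>0$ by Lemma 2. With probability tending to one, Step 3 is used, its instruments have bounded norms, and $\chi=1$ by (19). Then (16) gives $\pi_1\to1$ in probability.

*Agreement.* For a regular series, $\mathsf s(f)=0$ and $\tilde\theta-\theta=O_p(n^{-3/8})$. With probability tending to one, (15) is used, the constants are bounded, and $\chi=1$. So $\pi_j=h_j(S)+o_p(1)$.

From here on, write $H_l$ for the symbol at $\theta$ and $\tilde H_l$ for that at $\tilde\theta$. For any block,
$$|J|\langle H_l\hat f_J\rangle=\sum_{t\in J}\varepsilon_t'G_l(B)\varepsilon_t+O_{L^2}(1). \tag{20}$$
Indeed, both sides are sums of terms $Z_s'\Lambda_{t-s}'(G_l\Lambda)_{t-s'}Z_{s'}$. They differ only in triples $(s,t,s')$ that straddle an end of $J$, and the coefficients of these have bounded absolute sum.

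Four moments give $\max_t|Z_t|^2=o_p(\sqrt n)$. So (11) and (17) give $S_l=\sqrt{n_0}\langle\tilde H_l\hat f_{J_0}\rangle+o_p(1)$. By (7) and (19),
$$\langle(\tilde H_l-H_l)\hat f_{J_0}\rangle=\langle(\tilde H_l-H_l)(\hat f_{J_0}-f)\rangle+\langle\tilde H_lf\rangle=O_p(n^{-3/4}).$$
Since $n_0/n\to1$, eqns. (2) and (20) yield $S=\sqrt n\,\hat r+o_p(1)$.

Let $\bar F_\theta$ be the survival function of $|Y|_M^2$ at $\theta$. It is continuous because $\Omega\ne0$. Hence $\bar F\to\bar F_\theta$ uniformly in probability, and
$$\pi_j=\mathsf B_j\{\bar F_\theta(T)\}+o_p(1). \tag{21}$$

It remains to treat the Monte-Carlo replicates. If $\theta_n=\theta+O(n^{-1/2})$, the spectra differ uniformly by $O(n^{-1/2})$. The likelihood ratio of the stationary normal laws is then bounded in $L^2$, which gives contiguity. So (2) and (20) give $\sqrt n\,\hat r_l=\sqrt n\langle H_l\hat f\rangle+o_p(1)$ under $\theta_n$ too, where $\hat f$ uses the whole series.

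Under $\theta_n$ these normal quadratic forms have means tending to zero by (7) and covariances tending to $\Omega$ by (6). Their cumulants of order $s\ge3$ are $O(n^{1-s/2})$. As $\sqrt n(\hat\theta-\theta)$ is tight, the conditional survival function of $T^{(i)}$ converges uniformly in probability to $\bar F_\theta$. The conditional probability that $\hat{\mathsf p}=j/(N+1)$ is therefore also given by the right side of (21). ∎

*Remark 1.* Property (A) carries over to any sequence of alternatives contiguous to a regular series. Exactness thus costs no local asymptotic power.

*Remark 2.* Suppose a normal short-memory series has $f$ positive definite on the circle and $\operatorname{rank}\mathbb H_f\le kp$. Then no test of level $\alpha$ for $\mathcal H_0^G$ has power above $\alpha$ against it.

To see this, take the canonical factorization $f=\Psi\Gamma_0\Psi^*$. As in Lemma 2, the matrix $(\Psi_{q-p+1+i+j})$ has the same row relations as $\mathbb H_f$. So $\Psi_{q-p+1+j}=XA^jW$ for $j\ge0$, with $A$ stable of order $kp$. An arbitrarily small change in $(X,A)$ makes the matrix with block rows $X,XA,\dots,XA^{p-1}$ invertible. If $q<p$, its first $p-q$ block rows were already independent, since $\Psi_0=\mathbb I$ and $\Psi_j=0$ for $j<0$. A small change in $W$ then preserves these values.

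Writing $XA^p=\sum_i\Phi_iXA^{p-i}$ shows that the perturbed $\Psi$ is VARMA$(p,q)$. For each $n$, the alternative is therefore a total variation limit of members of $\mathcal H_0^G$.

## 3 Unknown innovation distribution

### 3.1 Moving average models

When $p=0$, observations more than $q$ apart are independent. This can replace Gaussian integration by parts.

**Theorem 2.** *If $p=0$, then for every portmanteau statistic there is a p-value that is exact for $\mathcal H_0$ at every $n$ and has properties (A) and (C).*

*Proof.* Keep the pilot block and the branching rule of Step 1. Cut the remaining data into blocks of length $\ell=\lfloor n^{1/10}\rfloor+q+2$, each preceded by a gap of length $q$. Under $\mathcal H_0$ these blocks are IID and independent of the pilot.

Let $\bar Z_t$ be $Z_t$ with each coordinate clipped to $[-\ell,\ell]$. For a symbol $H$ with no powers in $[-q,q]$, put
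$$\xi_i(H)=\sum_{|s-t|>q}\bar Z_s'(H_{s-t}-\bar H)\bar Z_t .$$
The sum is over pairs in the $i$th block, and $\bar H=O(1/\ell)$ is the average of $H_{s-t}$ over those pairs. The two factors in each term are independent with a common mean, and the coefficients sum to zero. So, given the pilot, the $\xi_i$ are IID with mean exactly zero under $\mathcal H_0$. Also $|\xi_i|=O(\ell^3)$.

*Replacement for Step 2.* If $\tilde\theta$ is not regular, put $U_j=0$. Otherwise let $\xi_i=(\xi_i(\tilde H_l))_l$, as Lemma 3 permits. With $\delta_1=n^{-1/30}$, put
$$S=n^{-1/2}\sum_i\xi_i,\qquad\hat\Omega=n^{-1}\sum_i\xi_i\xi_i',\qquad\chi=\omega\big(|\hat\Omega-\Omega(\tilde\theta)|^2/\delta_1^2\big).$$
Let $S^{(i)}$ and $\chi^{(i)}$ be the same quantities with $\xi_i$ replaced by zero. Apply Step 4 to
$$U_j=n^{-1/2}\sum_i\chi^{(i)}\,\xi_i'\psi_j(S^{(i)}).$$
By independence each term has conditional mean zero, which gives exactness in this branch.

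If $\chi$ or some $\chi^{(i)}$ is nonzero, then $\hat\Omega=\Omega(\tilde\theta)+O(\delta_1)$. In that case
$$n^{-3/2}\sum_i|\xi_i|^3=O(\ell^3n^{-1/2})=O(n^{-1/5}).$$
Moreover $|\chi^{(i)}-\chi|=O\{|\xi_i|^2/(n\delta_1)\}$. Taylor's theorem and (14) give, for all values of the data,
$$U_j=\chi\{h_j(S)-\bar h\}+O(\delta_1\log^3n).$$
As in Theorem 1, property (A) follows once we show, for a regular series, that $\Pr(\chi=1)\to1$ and $S=\sqrt n\,\hat r+o_p(1)$.

Let $\xi_i^0=(\ell\langle H_l\hat f_J\rangle)_l$, where $J$ is the $i$th block. It has mean zero. At any fixed lag, each product $Z_sZ_t'$ depends on only boundedly many others. Clipping changes $Z_t$ by $O(1/\ell)$ in $L^2$, and the term in $\bar H$ is $O(1)$ in $L^2$. Summing standard deviations over the lags gives
$$E(|\xi_i-\xi_i^0|^2\mid\text{pilot})^{1/2}=O_p\big(1+\sqrt\ell\,|\tilde\theta-\theta|\big)=O_p(1).$$

With (20), this shows that the conditional mean of $\hat\Omega$ is $\Omega+O_p(\ell^{-1/2})$. Its conditional variance is $O_p(\ell^6/n)$. Hence $\Pr(\chi=1)\to1$.

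The same bound gives $S=n^{-1/2}\sum_i\xi_i^0+o_p(1)$. Compared with $n\langle H_l\hat f\rangle$, the sum $\sum_i\xi_{il}^0$ omits $O\{n(1+|j|)/\ell\}$ mean zero terms at lag $j$. After division by $\sqrt n$, the difference is $O(\ell^{-1/2})$ in $L^2$. By (2) and (20), $S=\sqrt n\,\hat r+o_p(1)$.

*Replacement for Step 3.* Choose the lag $j>q$ and entry $(a,b)$ maximizing $2^{-j}|(\hat\gamma_j)_{ab}|$ in the pilot block. Take $H=\pm z^jE_{ab}$, with the sign of that entry. Then $|\xi_i(H)|\le2\ell^3$.

As in Gossner and Schlag (2013), convert these bounded variables to coin tosses, with heads having probability $\frac12+\xi_i/(4\ell^3)$. Under $\mathcal H_0$ the coins are independent and fair. The randomized upper-tail binomial p-value, rounded up to a multiple of $\bar h$, is exact.

Under an alternative in (C), some $\gamma_j$ with $j>q$ is nonzero. With probability tending to one, this branch is used and $H$ lies in a fixed finite set of symbols with $\langle Hf\rangle>0$. For each of them, the variance and clipping bounds give $E|\xi_i/\ell-\langle Hf\rangle|\to0$. Given the data, the expected excess of heads is then of order $n/\ell^3\asymp n^{7/10}$, while the standard deviation is at most $\sqrt n$. This proves (C). ∎

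### 3.2 Models with an autoregressive part

For known coefficients, permuting the innovations gives exact tests. The next lemma will show that no such test works for all coefficients at once. It rests on the fact that, in a strongly explosive autoregression, the last observation is far more sensitive to the coefficient than any other.

In this subsection $\Phi$ is a $k\times k$ matrix and $z=(z_0,\dots,z_n)$, where $z_0$ may be fixed or variable. Put $a_t=z_t-\Phi z_{t-1}$. For a permutation $\tau$ of $\{1,\dots,n\}$, define $y=y^\tau(\Phi,z)$ by
$$y_0=z_0,\qquad y_t=\Phi y_{t-1}+a_{\tau(t)} .$$
The map $z\mapsto y$ preserves Lebesgue measure. For a bounded measurable $\varphi$, put $\varphi_\Phi(z)=\sum_\tau\varphi\{y^\tau(\Phi,z)\}$.

**Lemma 5.** *Along some sequence $R\to\infty$, the functions $(\Phi,z)\mapsto\varphi_{R\mathbb I+\Phi}(z)-\varphi(z)$ converge in the weak-star topology of $L^\infty$ to a function that does not depend on $z_n$.*

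*Proof.* Choose the sequence so that each $\varphi^R_\tau=\varphi\{y^\tau(R\mathbb I+\Phi,z)\}$ has a weak-star limit $\varphi_\tau^\infty$. Fix $\tau$ other than the identity, and let $\sigma=\tau^{-1}$.

Hold $y$ fixed and move $\Phi$ in a direction $A$. Then $z_0$ is constant and $z_t$ has derivative
$$\dot z_t=\sum_{s=1}^t(R\mathbb I+\Phi)^{t-s}A\,(z_{s-1}-y_{\sigma(s)-1}). \tag{22}$$
For every smooth compactly supported $g(\Phi,z)$,
$$\iint\varphi_\tau^R\Big\{\partial_Ag+\sum_t\dot z_t'\nabla_tg\Big\}\,dz\,d\Phi=0. \tag{23}$$
This holds because, in the coordinates $(\Phi,y)$, the integrand is $\varphi(y)$ times a derivative in $\Phi$.

Let $j$ be the first index moved by $\tau$, and put $v=z_{j-1}-z_{\tau(j)-1}$. Then $y_s=z_s$ for $s<j$. Locally uniformly in $(\Phi,z)$,
$$y_s=R^{s-j+1}\{v+O(1/R)\},\qquad s\ge j .$$
The terms of (22) with $s<j$ vanish. For $s\ge j$, the $s$th term is $O(R^{t-j+\sigma(s)-s})$. If $\sigma(s)>s$, it equals
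$$-R^{t-j+\sigma(s)-s}\{Av+O(1/R)\}.$$

Let $\mu=\max_s\{\sigma(s)-s\}\ge1$, and suppose it is attained at $\kappa\ge1$ indices. The leading terms all have the same sign, so they cannot cancel. Thus $R^{-(n-j+\mu)}\dot z_t$ tends to $0$ for $t<n$ and to $-\kappa Av$ for $t=n$. Dividing (23) by $R^{n-j+\mu}$ and taking the limit gives
$$\iint\varphi_\tau^\infty\,(Av)'\nabla_ng\,dz\,d\Phi=0\qquad\text{for all }A\text{ and }g.$$
The vector $v$ does not involve $z_n$, and its first coordinate $v^{(1)}$ is nonzero almost everywhere. Taking $A=E_{i1}$, $i=1,\dots,k$, shows that $v^{(1)}\varphi_\tau^\infty$ does not depend on $z_n$. Hence neither does $\varphi_\tau^\infty$. Summing over $\tau$ proves the lemma. ∎

Call a density *$\epsilon$-normal* if it equals $(1-s)\phi+sg$ with $0\le s\le\epsilon$. Here $\phi$ is the standard normal density and $g$ is a mean zero density in the Schwartz class.

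**Theorem 3.** *Let $p\ge1$ and $0<\epsilon\le1$, and let $\varphi$ be a bounded measurable function of the observations.*

*(a) Fix the starting values in (1). Suppose $E\varphi=\alpha$ for all $\epsilon$-normal IID innovations and all coefficients in some nonempty open set. Then $\varphi=\alpha$ almost everywhere. That is, the model is boundedly complete.*

*(b) Suppose $E\varphi=\alpha$ for all stationary VAR(1) series with $\epsilon$-normal IID innovations and coefficient in some nonempty open set of stable matrices. Then $E\varphi=\alpha$ for every strictly stationary series whose observations have a joint density.*

*In particular, a p-value that is exact for the stationary members of $\mathcal H_0$ is uniform under every such alternative.*

*Proof.* Subtracting a constant, assume $\alpha=0$.

**(a)** The expectation is a polynomial in $s$, so it also vanishes at $s=1$. Take $g$ to be a mean zero finite mixture of normal densities. The innovations are affine in the data, with unit Jacobian, and polynomial in the coefficients. So $E\varphi$ is a finite sum of Gaussian integrals, and it is real analytic on the whole coefficient space. It therefore vanishes for every VAR(1) coefficient $\Phi$, stable or not.

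Finite normal mixtures are $L^1$-dense among densities. A distant component of small weight restores a zero mean, as in Bahadur and Savage (1956). Hence $E\varphi=0$ for every $\Phi$ and every innovation density.

Polarizing in the density, as in the completeness of order statistics (Fraser, 1954), gives $\varphi_\Phi=0$ almost everywhere, for every $\Phi$. By Lemma 5, $\varphi$ does not depend on $z_n$. It is then a function of $n-1$ observations with the same property, and induction gives $\varphi=0$.

**(b)** Label the observations $Z_0,\dots,Z_n$. Shrink the open set so that its members are invertible, and fix $\Phi$ in it. Regard $\varphi_\Phi$ as a function of $(z_0,a_1,\dots,a_n)$. Let $u$ be its Fourier transform, a tempered distribution in $\eta=(\eta_0,\dots,\eta_n)$ that is symmetric in $\eta_1,\dots,\eta_n$.

*Extension beyond densities.* For a Schwartz function $\hat g$ with $\hat g(0)=1$, put
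$$\Pi_{\hat g}(\eta)=\prod_{j\ge0}\hat g(\Phi'^j\eta_0)\prod_{t=1}^n\hat g(\eta_t).$$
Outside some ball $|\hat g|\le1$, and inside it $|\hat g(x)|\le1+C|x|$. An orbit $\Phi'^j\eta_0$ decays geometrically after entering the ball, so $\prod_j\max\{1,|\hat g(\Phi'^j\eta_0)|\}$ is bounded in $\eta_0$. Differentiating the $j$th factor contributes the summable factor $|\Phi^j|$. Hence $\Pi_{\hat g}$ is a Schwartz function, with locally uniform bounds on finite-dimensional affine families of $\hat g$. It follows that $u(\Pi_{\hat g})$ is entire on such families.

If $\hat g$ is the characteristic function of the innovations, then $\Pi_{\hat g}$ is that of $(Z_0,a_1,\dots,a_n)$. So $u(\Pi_{\hat g})=0$ for $\epsilon$-normal innovations.

Every Schwartz function has an even Schwartz majorant. One with integral one and mean zero is therefore a complex affine combination of mean zero Schwartz densities. By analytic continuation, $u(\Pi_{\hat g})=0$ whenever $\hat g(0)=1$ and $\nabla\hat g(0)=0$.

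*The support of $u$.* Let $\mathcal C(\eta)$ be the collection of points $\eta_1,\dots,\eta_n$ and $\Phi'^j\eta_0$, $j\ge0$, counted with multiplicity. For real $h\in C_c^\infty(\mathbb R^k\setminus\{0\})$, let $\mathcal L_h(\eta)$ be the sum of $h$ over $\mathcal C(\eta)$. This function is smooth with bounded derivatives.

Taking $\hat g=e^{-|x|^2+ih}$ gives $u(\Pi_0e^{i\mathcal L_h})=0$, where $\Pi_0$ is a positive Gaussian function, symmetric in $\eta_1,\dots,\eta_n$. By Fourier inversion,
$$u\{\Pi_0\,G(\mathcal L_{h_1},\dots,\mathcal L_{h_d})\}=0,\qquad G\in C_c^\infty(\mathbb R^d). \tag{24}$$
We claim that $u$ is supported on the finitely many subspaces
$$\eta_t=0\ \ (t\ge0),\qquad\eta_s=\eta_t\ \ (1\le s<t),\qquad\eta_0=\Phi'\eta_t\ \ (t\ge1). \tag{25}$$

Let $\zeta$ lie outside these subspaces, and suppose $\mathcal C(\eta^{(i)})\to\mathcal C(\zeta)$ vaguely on $\mathbb R^k\setminus\{0\}$. The $n+1$ points $\Phi'^j\zeta_0$, $0\le j\le n$, are distinct, so they cannot all be approached by $\eta^{(i)}_1,\dots,\eta^{(i)}_n$. Thus, along a further subsequence of any subsequence, $\Phi'^{j_i}\eta_0^{(i)}\to\Phi'^j\zeta_0$ for some fixed $j$.

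If $j_i>j$ infinitely often, then $\Phi'^{-1}\zeta_0\in\mathcal C(\zeta)$, which is excluded. If $j_i<j$ infinitely often, the limiting orbit leaves at least $n+1$ points of $\mathcal C(\zeta)$ to be supplied by $n$ points, which is impossible. So $\eta_0^{(i)}\to\zeta_0$, and the other points converge to $\zeta_1,\dots,\zeta_n$ up to order.

Vague convergence is determined by countably many $h$. Given a neighbourhood of $\zeta$, it follows that keeping finitely many $\mathcal L_h$ close to their values at $\zeta$ confines $\eta$ to that neighbourhood and its permutations.

The $\mathcal L_h$ also provide coordinates near $\zeta$. Taking $h$ to be a localized coordinate function at $\Phi'^j\zeta_0$, with $j$ large, recovers $\eta_0$. Doing the same at $\zeta_t$ recovers $\eta_t$ plus a linear function of $\eta_0$.

Consequently, the symmetrization of any test function supported close enough to $\zeta$ has the form $G(\mathcal L_{h_1},\dots,\mathcal L_{h_d})$. By (24) and symmetry, $u$ vanishes near $\zeta$. This proves the claim.

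*Passage to explosive coefficients.* If $n=0$, then $u$ is supported at the origin. So $\varphi$ is a bounded polynomial, hence constant, hence zero. Now let $n\ge1$. For $b,b^\circ\in\mathbb R^k$, the polynomial
$$b^{\circ\prime}(\eta_0-\Phi'\eta_1)\ \prod_{t\ge2}b'(\eta_0-\Phi'\eta_t)\ \prod_{t\ge0}b'\eta_t\prod_{1\le s<t}b'(\eta_s-\eta_t)$$
vanishes on (25). The Fourier transform of a bounded function has order less than some $K$ depending only on the dimension. So the $K$th power of this polynomial annihilates $u$ (Hörmander, 1983, Theorem 2.3.3).

In the coordinates $z$, this says $\mathcal P_\Phi\varphi_\Phi=0$, where $\mathcal P_\Phi$ is a constant-coefficient differential operator that is polynomial in $\Phi$. Tested against any translate of a Gaussian function, the left side is real analytic in $\Phi$. The identity therefore holds for all $\Phi$.

The factor $b'\eta_t$ corresponds to the derivative $\sum_{s\ge t}(\Phi^{s-t}b)'\nabla_s$. So the first factor of the polynomial corresponds to $b^{\circ\prime}\nabla_0$. At $R\mathbb I+\Phi$, each other factor, divided by a suitable power of $R$, tends to $b'\nabla_n$. Lemma 5 now gives
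$$(b^{\circ\prime}\nabla_0)^K(b'\nabla_n)^{K'}\varphi=0\qquad\text{for some }K'\ge1 .$$
After mollification all derivatives of $\varphi$ are bounded, and a bounded polynomial on a line is constant. Both exponents may therefore be replaced by one.

Since $b$ and $b^\circ$ are arbitrary,
$$\varphi(z)=\varphi_1(z_0,\dots,z_{n-1})+\varphi_2(z_1,\dots,z_n)\quad\text{almost everywhere},$$
with $\varphi_1$ and $\varphi_2$ bounded. Under every stationary series with a joint density, $\varphi$ has the same mean as $(\varphi_1+\varphi_2)(Z_0,\dots,Z_{n-1})$. This function has one argument fewer and satisfies the hypothesis, so induction proves (b).

The last assertion follows by taking $\varphi$ to be the conditional probability, given the data, of each value of the p-value. ∎

*Remark 3.* Theorem 3 does not exclude conservative tests, such as those that maximize a permutation p-value over the coefficients. It shows that a distribution-free test with any power must fall strictly below its nominal level at some null model.

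## 4 Illustrative applications

### 4.1 First-order moving average

Let $k=1$, $p=0$ and $q=1$, with normal innovations and a stationary start. The discrete sine transform diagonalizes the covariance matrix, with eigenvalues $\gamma_0+2\gamma_1\cos\{\pi j/(n+1)\}$. Their reciprocals are linearly independent functions of the parameters. So all $n$ squared sine coefficients are needed for sufficiency, and conditioning leaves only their signs.

In Lemma 1, however, $r=3$. With $g_t=\zeta_tg$, each of four blocks supplies the row
$$\sum_t\big(Z_tg_t,\ \nabla_{t-1}g_t,\ \nabla_tg_t,\ \nabla_{t+1}g_t\big).$$
Its conditional mean is orthogonal to the unknown vector $(1,-\gamma_1,-\gamma_0,-\gamma_1)$. The $4\times4$ determinant therefore has mean zero for every MA(1) model, and it contains no unknown parameter.

### 4.2 Bootstrap, ranks and prediction for autoregressions

Mahdi and McLeod (2012, Remark 1) allow bootstrapped residuals in place of normal innovations, and Hallin and Liu (2022) use residual ranks. By Theorem 3(b), when $p\ge1$, no refinement of either method can be exactly distribution-free at any series length and still have power against a stationary alternative with a density.

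The theorem also applies to forecasting. Fix the starting values, and let $\varphi(z_1,\dots,z_{n+1})$ be the probability that a randomized prediction region based on $z_1,\dots,z_n$ contains $z_{n+1}$. If the coverage is exactly $1-\alpha>0$ for every autoregression with $\epsilon$-normal innovations, Theorem 3(a) gives $\varphi=1-\alpha$ almost everywhere. The region then has infinite expected volume. For a continuous IID scalar series, by contrast, two order statistics give a bounded interval with exact coverage.

## 5 Concluding Remarks

With normal innovations, the unknown parameters of a VARMA model can be eliminated exactly from a portmanteau test at no asymptotic cost. Without an assumption on the innovation distribution, this is possible if and only if $p=0$.

Theorems 1 and 2 are existence results with explicit constructions. The size is exact at every series length, but the statements on power are asymptotic, and agreement with the Monte-Carlo test is proved for fixed $m$ at regular models. The block lengths and cutoffs were chosen to simplify the proofs, and the power may approach its limit slowly. No simulations are reported. Finding a version that performs well on short series is the main practical problem left open.

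## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27, 1115–1122.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics* 50, 2514–2544.

Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probability Theory and Related Fields* 84, 297–322.

Barnard, G. A. (1963). Discussion of "The spectral analysis of point processes" by M. S. Bartlett. *Journal of the Royal Statistical Society B* 25, 294.

Box, G. E. P. and Pierce, D. A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. *Journal of the American Statistical Association* 65, 1509–1526.

Dereziński, M. and Warmuth, M. K. (2017). Unbiased estimates for linear regression via volume sampling. *Advances in Neural Information Processing Systems* 30.

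Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters: a general approach to finite-sample inference and nonstandard asymptotics. *Journal of Econometrics* 133, 443–477.

Dufour, J.-M. and Torrès, O. (2000). Markovian processes, two-sided autoregressions and finite-sample inference for stationary and nonstationary autoregressive processes. *Journal of Econometrics* 99, 255–289.

Dunsmuir, W. and Hannan, E. J. (1976). Vector linear time series models. *Advances in Applied Probability* 8, 339–364.

Fraser, D. A. S. (1954). Completeness of order statistics. *Canadian Journal of Mathematics* 6, 42–45.

Gossner, O. and Schlag, K. H. (2013). Finite-sample exact tests for linear regressions with bounded dependent variables. *Journal of Econometrics* 177, 75–84.

Hallin, M. and Liu, H. (2022). Center-outward rank- and sign-based VARMA portmanteau tests: Chitturi, Hosking, and Li–McLeod revisited. arXiv:2208.12143.

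Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer, Berlin.

Hosking, J. R. M. (1980). The multivariate portmanteau statistic. *Journal of the American Statistical Association* 75, 602–608.

Kiviet, J. F. and Dufour, J.-M. (1997). Exact tests in single equation autoregressive distributed lag models. *Journal of Econometrics* 80, 325–353.

Li, W. K. and McLeod, A. I. (1981). Distribution of the residual autocorrelations in multivariate ARMA time series models. *Journal of the Royal Statistical Society B* 43, 231–239.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society, Providence.

Ljung, G. M. and Box, G. E. P. (1978). On a measure of lack of fit in time series models. *Biometrika* 65, 297–303.

Mahdi, E. and McLeod, A. I. (2012). Improved multivariate portmanteau test. *Journal of Time Series Analysis* 33, 211–222. arXiv:1611.00442.

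Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In U. Grenander (ed.), *Probability and Statistics*, 213–234. Wiley, New York.

Peña, D. and Rodríguez, J. (2002). A powerful portmanteau test of lack of fit for time series. *Journal of the American Statistical Association* 97, 601–610.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium* 2, 583–602.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Annals of Mathematical Statistics* 29, 1028–1045.
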